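\documentclass[10pt]{amsart}
\usepackage{amsmath,mathrsfs,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{rem}{Remark}
\DeclareMathOperator*{\Res}{Res}

\title{Non-integer moments of the free Jacobi process: a sharp threshold in time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni and Hamdi wrote the integer moments of the free Jacobi process started at the identity as finite sums of terms $e^{-ht}p_h(t)$, with $p_h$ a polynomial. We determine how far this formula extends. For a non-integer order $s$ with $\Re s>0$, the corresponding infinite series gives the moment at a time $t>0$ if and only if $t\geq t_*$, where $t_*$ depends only on the two ranks. Before $t_*$, its terms grow exponentially along a subsequence. We find all the ranks for which $t_*>0$, and we compute $t_*$ in closed form for equal ranks. The same threshold governs the entanglement entropy: for equal ranks and $0<t<t_*$, its series converges to a wrong value. Finally, unless both ranks equal $1/2$, the series for the Cauchy transform diverges at some non-real points at every positive time.
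\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, reminder and main results}

\subsection{The free Jacobi process}
Fix $\lambda\in(0,1]$ and $\theta\in(0,1)$, and put $a:=\lambda\theta$. In a tracial non commutative probability space, let $P\leq Q$ be projections of traces (or ranks) $a$ and $\theta$, and let $(U_t)_{t\geq 0}$ be a free unitary Brownian motion which is free from them. The free Jacobi process of \cite{Dem}, started at the identity, is $PU_tQU_t^{*}P$, viewed in the algebra compressed by $P$. It is the large size limit of the radial part of a corner of a unitary Brownian matrix. We write $\mu_t$ for its spectral distribution and
\begin{equation*}
m_s(t):=\int_0^1x^s\mu_t(dx),\qquad \Re s>0.
\end{equation*}
As $t\to\infty$, $\mu_t$ tends to the Wachter distribution $\mu_\infty$, whose density is supported in $[x_-,x_+]$ with
\begin{equation*}
x_\pm=\left(\sqrt{\theta(1-a)}\pm\sqrt{a(1-\theta)}\right)^2.
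\end{equation*}
For $(\lambda,\theta)=(1,1/2)$, Demni, Hamdi and Hmidi \cite{DHH} proved that
\begin{equation}\label{Half}
m_n(t)=\frac{1}{4^n}\binom{2n}{n}+\frac{2}{4^n}\sum_{h=1}^n\binom{2n}{n-h}\frac{e^{-ht}}{h}L_{h-1}^{(1)}(2ht),\qquad n\geq 1,
\end{equation}
where $L_{h-1}^{(1)}$ is a Laguerre polynomial. For general ranks, Hamdi \cite{Ham} described $\mu_t$ through a L\"owner equation.

\subsection{The moment formula of Demni and Hamdi}
The extension of \eqref{Half} to arbitrary ranks was obtained in \cite{DH} from the matrix model. For $1\leq h\leq n$, expand the rational function
\begin{equation}\label{Ftilde}
\frac{(d-2j-1)(d+2h-2j-1)(d-j)_h((1-\theta)d-j)_h(ad+h-n-j+k)_n(\theta d+h-n-j+k)_n}{ad\,(d+h-2j-1)(\theta d-j)_h(d-n+h-2j-1+k)_{n+h+1}}
\end{equation}
at $d=\infty$ as $\sum_{i\geq0}q_i(j,k)d^{n-1-i}$. Let $c_{n,h,l}$ be the coefficient of $j^{h-1-l}k^{n-h}$ in $q_{n-1-l}$. Theorem 1 of \cite{DH} and its proof give
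\begin{equation}\label{DHformula}
m_n(t)=m_n(\infty)+\sum_{h=1}^n(-1)^{h-1}\frac{e^{-ht}}{h}\sum_{l=0}^{h-1}\frac{(2ht)^l}{l!}c_{n,h,l}.
\end{equation}

The applications to quantum information, such as those in \cite{DH3}, naturally involve non-polynomial statistics like R\'enyi and von Neumann entropies. Say that a function $f$ has a \emph{relaxation expansion} if there are polynomials $p_1,p_2,\dots$ such that, for every $L\geq1$,
\begin{equation}\label{Relax}
\int f\,d\mu_t=\int f\,d\mu_\infty+\sum_{h=1}^Le^{-ht}p_h(t)+o(e^{-Lt}),\qquad t\to\infty.
\end{equation}
These polynomials are unique, and \eqref{DHformula} gives them for $f(x)=x^n$. We ask whether the full series equals $\int f\,d\mu_t$ at a given finite time.

For $(\lambda,\theta)=(1,1/2)$, Bernard, Piroli and Scopa \cite{BPS} recently summed \eqref{Half} to compute the entanglement entropy and the counting statistics of a quantum exclusion process. They restrict these computations to that case, the general moment formula being much more involved. We shall see that there is a real obstruction for other ranks.

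\subsection{Main results}
Set
\begin{equation*}
\alpha:=|1-\theta-a|+(\theta-a),\qquad \beta:=|1-\theta-a|-(\theta-a),\qquad \delta:=\alpha-\beta.
\end{equation*}
Then $|\beta|\leq\alpha<1$. Moreover, $\delta=0$ exactly when $\lambda=1$, and $\alpha=0$ exactly when $(\lambda,\theta)=(1,1/2)$. Define
\begin{equation*}
N(y):=(y-\alpha)(y+\beta),\quad D(y):=(y+\alpha)(y-\beta),\quad R:=\frac ND,\quad \xi_t(y):=\frac{y-1}{y+1}e^{ty},\quad \chi_t:=\frac{\xi_t}{R}.
\end{equation*}
Common factors are cancelled, so that $R\equiv1$ when $\lambda=1$. Let $\mathbb H$ be the open right half-plane, and let $\Omega_t$ be the connected component of $\{|\chi_t|<1\}$ containing $1$. The \emph{critical time} is
\begin{equation*}
t_*=t_*(\lambda,\theta):=\sup\{t>0:\ \beta\in\Omega_t\},\qquad \sup\emptyset:=0.
\end{equation*}
For $h\geq1$ and $\Re s>0$, put
\begin{equation}\label{DefT}
T_h(s,t):=\frac{1}{2ah}\binom sh\Res_{y=1}\left[\frac{1}{\chi_t(y)^h}\left(\frac{D(y)}{4y^2}\right)^s{}_2F_1\big(-s,h-s;h+1;R(y)\big)\right].
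\end{equation}
This is well defined and holomorphic in $s$, since either $0<R(1)<1$, or $R\equiv 1$ and the hypergeometric series converges at $1$. It equals $e^{-ht}$ times a polynomial in $t$ of degree at most $h-1$.

\begin{teo}\label{Main}
Let $\Re s>0$, with $s$ not an integer. Then $x^s$ has a relaxation expansion, whose terms are the $T_h(s,t)$. For every $t>0$, the following dichotomy holds.
\begin{enumerate}
\item If $t\geq t_*$, then $T_h(s,t)=O(h^{-3/2-\Re s})$ and
\begin{equation}\label{Series}
m_s(t)=m_s(\infty)+\sum_{h\geq1}T_h(s,t).
\end{equation}
\item If $t<t_*$, then the series diverges, and
\begin{equation*}
\limsup_{h\to\infty}|T_h(s,t)|^{1/h}=\frac1{r_t}>1.
\end{equation*}
If $\lambda=1$, then $r_t=e^{-\alpha(t_*-t)}$. If $\lambda<1$, then $r_t=|\chi_t(y_c)|$, where $y_c$ and $\overline{y_c}$ are the only non-real critical points of $\chi_t$ in $\mathbb H$.
\end{enumerate}
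\end{teo}

Neither the threshold nor the growth rate depends on $s$. The next result says when the second alternative occurs.

\begin{teo}\label{Time}
One has $t_*>0$ if and only if
\begin{equation}\label{Cubic}
\beta>0\qquad\text{and}\qquad 9\alpha\beta>(1-\delta)(\delta+\alpha\beta).
\end{equation}
If $\beta>0$ and $\gamma:=\sqrt{\alpha\beta}$, then $t_*\leq\gamma^{-1}\log[(1+\gamma)/(1-\gamma)]$, with equality when $\lambda=1$. In particular,
\begin{equation*}
t_*(1,\theta)=\frac{1}{1-2\theta}\log\frac{1-\theta}{\theta},\qquad\theta\neq\frac12.
\end{equation*}
\end{teo}

The condition $\beta\leq0$ means $\lambda\theta\leq1/2\leq\theta$, so \eqref{Series} holds at all positive times for such ranks. In contrast, $t_*(1,\theta)>2$ for every $\theta\neq1/2$, although $t_*(1,1/2)=0$. For example, when $(\lambda,\theta)=(1,1/3)$, the threshold is $3\log2$ and the growth rate below it is $2e^{-t/3}$.

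Next, consider the entanglement entropy studied in \cite{BPS}:
\begin{equation*}
S(t):=-\int_0^1\big[x\log x+(1-x)\log(1-x)\big]\mu_t(dx).
\end{equation*}

\begin{teo}\label{Entropy}
The entropy has a relaxation expansion $S(\infty)+\sum_{h\geq1}S_h(t)$. For $t>0$, this series converges to $S(t)$ if and only if $t\geq t_*$. Suppose that $0<t<t_*$.
\begin{enumerate}
\item If $\lambda<1$, then $\limsup_h|S_h(t)|^{1/h}=1/r_t>1$.
\item If $\lambda=1$, then the series converges absolutely, and its sum is strictly smaller than $S(t)$.
\end{enumerate}
\end{teo}

One might blame these failures on the singularity of the test function at $0$. However, no time is large enough to cover all test functions analytic near $[0,1]$. The contribution of the frequency $h$ in \eqref{DHformula} to the Cauchy transform is
\begin{equation*}
\mathcal G_h(z,t):=\sum_{n\geq h}\frac{T_h(n,t)}{z^{n+1}},\qquad |z|\ \text{large}.
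\end{equation*}

\begin{teo}\label{Cauchy}
Fix $t>0$. Each $\mathcal G_h(\cdot,t)$ extends holomorphically to $\mathbb C\setminus[x_-,x_+]$. If $x_0\in\{x_-,x_+\}$ lies in $(0,1)$, then
\begin{equation*}
\limsup_{h\to\infty}|\mathcal G_h(z,t)|^{1/h}\sim\frac{x_0(1-x_0)}{\theta(1-\lambda\theta)}\,\frac{e^{-t}}{|z-x_0|}\qquad\text{as } z\to x_0,\quad z\notin[x_-,x_+].
\end{equation*}
The series $\sum_h\mathcal G_h(z,t)$ converges for all $z\in\mathbb C\setminus[0,1]$ if and only if $(\lambda,\theta)=(1,1/2)$.
\end{teo}

Several ingredients come from earlier work. The map $\xi_t$ and its conformal inverse are Biane's \cite{Bia}. For $\lambda=1$, the function $X(y,\xi_t(y))$ used below is the reciprocal of the map $g_{\kappa,t}$ of \cite{DH1}, which encodes the characteristic flow, and Lagrange inversion was applied to this flow in \cite{Dem2}. The case $\lambda=\epsilon=1$ of our Lemma \ref{Mono} is contained in \cite[Lemma 2]{DH1}. The alternative between $t<t_*$ and $t>t_*$ for equal ranks also appears there, as a case distinction for the real boundary of the flow. In \cite{DH2}, a saddle point analysis shows that the inverse of a different deformation of $\xi_t$ is analytic in the unit disc for large times. That a Lagrange series stops converging at a complex critical value is a classical mechanism, familiar from the Laplace limit for Kepler's equation. To our knowledge, the range of validity of the relaxation expansion has not been determined before.

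Section 2 turns \eqref{DHformula} into a residue. Section 3 describes $\Omega_t$ and proves Theorem \ref{Time}. Theorems \ref{Main}, \ref{Entropy} and \ref{Cauchy} are proved in Sections 4, 5 and 6. On the way, we obtain a formula for $m_s(t)$, $0<s<1$, which has a positive integrand and is valid on both sides of $t_*$ (Proposition \ref{Integral}).

\section{A residue formula for the integer moments}
We use square brackets for coefficient extraction, and we set
\begin{equation*}
X(y,w):=\frac{(1+w)\big(N(y)+D(y)w\big)}{4y^2w}.
\end{equation*}

\begin{pro}\label{Residue}
For $1\leq h\leq n$, the $h$-th term of the sum in \eqref{DHformula} is
\begin{equation}\label{ResForm}
T_h(n,t)=\frac1{2ah}\Res_{y=1}\ \xi_t(y)^{-h}\,[w^{-h}]X(y,w)^n.
\end{equation}
\end{pro}

\begin{proof}
Assume first that $a+\theta\leq1$, so that $\alpha=1-2a$ and $\beta=1-2\theta$. After division by $d^{n-1}$, \eqref{Ftilde} becomes a function of $x=j/d$, $u=k/d$ and $1/d$ which is holomorphic at the origin. The monomials of total degree $i$ in $q_i$ come from the Taylor terms which do not contain the third variable. Hence
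\begin{equation*}
c_{n,h,l}=[x^{h-1-l}u^{n-h}]\ \frac{(1-2x)(1-x)^h(1-\theta-x)^h(a-x+u)^n(\theta-x+u)^n}{a(\theta-x)^h(1-2x+u)^{n+h+1}}.
\end{equation*}
Put $y=1-2x$ and $w=(y+\beta)u/[(y-\beta)(y+u)]$. For fixed $y$,
\begin{equation*}
\frac{dw}{w}=\frac{y\,du}{u(y+u)},\qquad\frac{(a-x+u)(\theta-x+u)}{u(y+u)}=X(y,w).
\end{equation*}
Writing the coefficient of $u^{n-h}$ as a residue and changing variables, we get
\begin{equation*}
c_{n,h,l}=\frac1a\,[x^{h-1-l}w^{-h}]\ (1-x)^hX(1-2x,w)^n.
\end{equation*}
The $h$-th term of \eqref{DHformula} is therefore
\begin{equation*}
\frac{(-1)^{h-1}}{ah}\Res_{x=0}\ e^{-ht(1-2x)}\left(\frac{1-x}{x}\right)^h[w^{-h}]X(1-2x,w)^n,
\end{equation*}
which is the right-hand side of \eqref{ResForm}. This agrees with \eqref{DefT}, because
\begin{equation*}
[w^{-h}]X^n=\left(\frac{D}{4y^2}\right)^n\sum_{k\geq0}\binom nk\binom n{k+h}R^{k+h}=\left(\frac{D}{4y^2}\right)^n\binom nhR^h\,{}_2F_1(-n,h-n;h+1;R).
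\end{equation*}

If $a+\theta>1$, replace $(P,Q,U_t)$ by $(1-Q,1-P,U_t^*)$. The new ranks have sum less than $1$, while $\alpha$ and $\beta$ are unchanged. The quantity $a(m_n(t)-m_n(\infty))$ is unchanged too, since any two projections $p,p'$ satisfy
\begin{equation*}
\tau[(pp')^n]-\tau[((1-p)(1-p'))^n]=\tau(p)+\tau(p')-1,
\end{equation*}
where $\tau$ is the trace. The first case thus applies.
\end{proof}

\begin{rem}
For $\lambda=1$, Gauss' summation theorem reduces \eqref{DefT} to
\begin{equation}\label{Catalan}
T_h(s,t)=\frac{4^{-s}}{2\theta h}\binom{2s}{s-h}\Res_{y=1}\ \xi_t(y)^{-h}\left(1-\frac{\alpha^2}{y^2}\right)^s.
\end{equation}
So the binomial coefficient found in \cite{DH} in the leading coefficient $c_{n,h,h-1}$ is a factor of the whole $h$-th term.
\end{rem}

\section{The critical time: proof of Theorem \ref{Time}}
\subsection{The domain $\Omega_t$}
Let $\mathbb D$ be the open unit disc. Since $|\chi_t|=1$ on the imaginary axis, $\Omega_t\subset\mathbb H$. For $y\in\mathbb H$ and $c\geq0$,
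\begin{equation*}
0\leq\log\left|\frac{y+c}{y-c}\right|\leq\frac{2c\,\Re y}{|y-c|^2}.
\end{equation*}
The points of $\Omega_t$ thus satisfy $t\leq2|y-1|^{-2}+2|y-|\beta||^{-2}$. Hence $\Omega_t$ is bounded for $t>0$, and $\chi_t:\Omega_t\to\mathbb D$ is proper. This map is also proper for $t=0$, since $\chi_0$ is rational and $\chi_0(\infty)=1$.

The domain $\Omega_t$ shrinks as $t$ grows, and a compact path in $\Omega_t$ starting at $1$ remains in $\Omega_{t'}$ for $t'$ close to $t$. Therefore, for $t\geq0$,
\begin{equation}\label{Equiv}
\beta\in\Omega_t\iff t<t_*.
\end{equation}
The zeros of $\chi_t$ in $\mathbb H$ are simple. They are $1$ and, if $\lambda<1$ and $\beta>0$, the point $\beta$. So $\chi_t:\Omega_t\to\mathbb D$ has degree two if $\lambda<1$ and $t<t_*$, and is biholomorphic otherwise. Note also that $\alpha$ is a pole of $\chi_t$ when $\lambda<1$.

We denote by $Y$ the local inverse of $\chi_t$ with $Y(0)=1$. It has real Taylor coefficients, and $Y'(0)>0$.

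\begin{lem}\label{Above}
Let $t>0$ and $t\geq t_*$. Then $Y$ maps $\mathbb D$ conformally onto $\Omega_t$, and $\Omega_t$ does not meet $(-\infty,\alpha]$. If $\alpha>0$, then $0\notin\overline{\Omega_t}$.
\end{lem}

\begin{proof}
The degree is one, so $\Omega_t\cap\mathbb R=Y((-1,1))$ is an interval containing $1$. It does not contain $\alpha$, which is a pole if $\lambda<1$ and equals $\beta$ if $\lambda=1$. This proves the first two claims.

Let $\alpha>0$. If $\beta\leq0$ and $y\in\mathbb H$, then
\begin{equation}\label{HalfDisc}
|\chi_t(y)|\geq\left|\frac{(y-1)(y+\alpha)}{(y+1)(y-\alpha)}\right|=\left|\frac{(y-\alpha/y)-(1-\alpha)}{(y-\alpha/y)+(1-\alpha)}\right|\geq1\qquad\text{whenever }|y|^2\leq\alpha.
\end{equation}
If $\beta>0$ and $y=\rho e^{i\varphi}\in\mathbb H$ is small, then
\begin{equation*}
\frac{\log|\chi_t(y)|}{\Re y}=t-2\sum_{k\geq0}\frac{1+\beta^{-2k-1}-\alpha^{-2k-1}}{2k+1}\,\rho^{2k}\,\frac{\cos(2k+1)\varphi}{\cos\varphi}.
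\end{equation*}
The last quotient is a polynomial in $u=\cos^2\varphi$. It equals $4u-3$ for $k=1$, and its derivative on $[0,1]$ is $O(k^3)$. The $u$-derivative of the right-hand side is thus $-c\rho^2+O(\rho^4)$ with $c>0$. If $\Omega_t$ contained a point $y$ with $\rho$ small enough, it would then contain the circular arc from $y$ to $\rho\in(0,\alpha)$. This is impossible.
\end{proof}

\begin{lem}\label{Below}
Let $\lambda<1$ and $0\leq t<t_*$. Then $\chi_t$ has exactly two non-real critical points $y_c,\overline{y_c}$ in $\mathbb H$. The value $q_c:=\chi_t(y_c)$ is not real, and $r_t:=|q_c|<1$.

For some $r'>r_t$, $Y$ extends to the disc $\{|q|<r'\}$ slit radially outwards from $q_c$ and $\overline{q_c}$, with values in a compact subset of $\mathbb C\setminus(-\infty,\alpha]$. Near $q_c$, it is a holomorphic function of $\sqrt{1-q/q_c}$ with non-zero derivative, and likewise near $\overline{q_c}$.
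\end{lem}

\begin{proof}
Here $0<\beta<\alpha$ and the degree is two. Let $y_1(q),y_2(q)$ be the preimages of $q\in\mathbb D$ in $\Omega_t$. The functions $\Sigma=y_1+y_2$ and $\Delta=(y_1-y_2)^2$ are holomorphic in $\mathbb D$. The zeros of $\Delta$ are the critical values, and they are simple because the local degree at a critical point is two. There is at least one, since $\mathbb D$ has no connected unramified double cover. Let $r$ be the least modulus of a zero. As $\Delta(0)=(1-\beta)^2$, we have $0<r<1$.

On $\{|q|\leq r\}$, the two preimages are the continuous functions
\begin{equation*}
Y=\frac{\Sigma+\sqrt\Delta}{2},\qquad\tilde Y=\frac{\Sigma-\sqrt\Delta}{2},\qquad Y(0)=1,\quad\tilde Y(0)=\beta.
\end{equation*}
They are real on $[-r,r]$ and never equal the pole $\alpha$. Hence $\tilde Y<\alpha<Y$ on $[-r,r]$, and $\Delta(\pm r)\neq0$. So the zeros of modulus $r$ are non-real, and so are the corresponding critical points. These points solve
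\begin{equation*}
\frac{\chi_t'(y)}{\chi_t(y)}=t+\frac{2}{y^2-1}+\frac{2\beta}{y^2-\beta^2}-\frac{2\alpha}{y^2-\alpha^2}=0,
\end{equation*}
a real equation of degree at most three in $y^2$. A non-real point of $\mathbb H$ has a non-real square, so there is exactly one conjugate pair of non-real solutions in $\mathbb H$. Therefore $r=r_t$, and $q_c,\overline{q_c}$ are the only zeros of $\Delta$ in a slightly larger disc.

Finally, if $|q|\leq r$ and $Y(q)$ is real, then $q=\chi_t(Y(q))$ is real, whence $Y(q)>\alpha$. The remaining claims follow from the formula for $Y$ when $r'$ is close to $r$.
\end{proof}

\subsection{Proof of Theorem \ref{Time}}
If $\beta\leq0$, then $\beta\notin\mathbb H$ and $t_*=0$. Assume $\beta>0$, so that $\beta\leq\gamma<1$. On the half-circle $\{y\in\mathbb H:|y|=\gamma\}$, the number $y-\alpha\beta/y$ is purely imaginary. Hence $|R|=1$ there, and
\begin{equation*}
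-\log|\chi_t(y)|=\frac12\log\frac{1+\gamma^2+2x}{1+\gamma^2-2x}-tx,\qquad x=\Re y\in(0,\gamma].
\end{equation*}
This function of $x$ is convex and vanishes at $0$. If $t\geq\gamma^{-1}\log[(1+\gamma)/(1-\gamma)]$, it is non-positive at $x=\gamma$, hence throughout. Then $\Omega_t$ misses the half-circle, and $\beta\notin\Omega_t$. This proves the upper bound.

The function
\begin{equation}\label{Convex}
y\mapsto-\log|\xi_t(y)|=\log\frac{1+y}{1-y}-ty
\end{equation}
is convex on $[0,1)$ and vanishes at $0$. Once it is positive, it stays positive and has a positive derivative. If $\lambda=1$ and $t$ is below the bound, then $|\xi_t(\alpha)|<1$, so $[\alpha,1]\subset\Omega_t$. This proves the equality case, in which \eqref{Cubic} obviously holds.

It remains to treat $0<\beta<\alpha$. We claim that $t_*>0$ if and only if $\chi_0$ has a non-real critical point in $\mathbb H$. Lemma \ref{Below} gives one direction. Conversely, let $y_c$ be such a point. The set $\{y\in\mathbb H:|\chi_0(y)|>1\}$ is mapped properly onto the exterior of the unit disc in the Riemann sphere. It contains a single pole, which is simple, so $\chi_0$ is injective on it. This forces $|\chi_0(y_c)|<1$. The component of $\{|\chi_0|<1\}$ containing $y_c$ has degree at least two, and therefore contains both $1$ and $\beta$. The claim follows from \eqref{Equiv}.

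Now write
\begin{equation*}
\chi_0(y)=\frac{y^3-e_1y^2+e_2y-e_3}{y^3+e_1y^2+e_2y+e_3},\qquad e_1=1-\delta>0,\quad e_2=-(\delta+\alpha\beta),\quad e_3=-\alpha\beta.
\end{equation*}
Its critical points solve $e_1y^4+(3e_3-e_1e_2)y^2+e_2e_3=0$. The discriminant of this quadratic in $y^2$ is
\begin{equation*}
(e_1e_2-e_3)(e_1e_2-9e_3)=-\delta(1-\alpha)(1+\beta)\big[9\alpha\beta-(1-\delta)(\delta+\alpha\beta)\big].
\end{equation*}
It is negative exactly when \eqref{Cubic} holds. \qed

\section{Non-integer moments: proof of Theorem \ref{Main}}
The proof has three steps.
\begin{enumerate}
\item Represent $m_s(t)$, for $0<s<1$, by a real integral valid at every positive time.
\item Expand this integral when $t\geq t_*$.
\item Find the growth of $T_h(s,t)$ when $t<t_*$.
\end{enumerate}

\subsection{First step}
Fix $t>0$. We introduce a parameter $\epsilon\in(0,1]$, whose powers will record the frequency $h$. Set
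\begin{equation*}
V_\epsilon(y):=-X\big(y,\xi_t(y)/\epsilon\big),\qquad I_\epsilon:=\{y\in(\alpha,1):\ |\chi_t(y)|<\epsilon\}.
\end{equation*}

\begin{lem}\label{Mono}
The set $I_\epsilon$ is an interval $(y_\epsilon,1)$, and $V_\epsilon$ is an increasing diffeomorphism from $I_\epsilon$ onto $(0,\infty)$.
\end{lem}

\begin{proof}
On $(\alpha,1)$ we have $N>0$ and $0<R\leq1$. Both $R$ and $N/y^2$ are non-decreasing there, because
\begin{equation*}
1-R(y)=\frac{2\delta}{y+\delta-\alpha\beta/y},\qquad\left(\frac{N(y)}{y^2}\right)'=\frac{\delta y+2\alpha\beta}{y^3}\geq\frac{\alpha(\alpha+\beta)}{y^3}\geq0.
\end{equation*}
The function \eqref{Convex} is positive at each point of $I_\epsilon$. So $|\xi_t|$ and $|\chi_t|$ decrease from that point up to $1$, and $I_\epsilon=(y_\epsilon,1)$. Next,
\begin{equation*}
V_\epsilon=\frac{N}{4y^2}\left(\frac{\epsilon}{|\xi_t|}-1\right)\left(1-\frac{|\chi_t|}{\epsilon}\right)\qquad\text{on }I_\epsilon.
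\end{equation*}
The three factors are positive and non-decreasing. The second has a positive derivative and blows up at $1$. All three stay bounded at $y_\epsilon$, and one of them vanishes there. Indeed, the third does if $y_\epsilon>\alpha$, and the first does if $y_\epsilon=\alpha>0$. If $y_\epsilon=\alpha=0$, then $\epsilon=1$ and the second does.
\end{proof}

\begin{pro}\label{Integral}
For every $t>0$ and $0<s<1$,
\begin{equation}\label{IntForm}
m_s(t)=m_s(\infty)+\frac{\sin\pi s}{2\pi a}\int_0^1\frac{d\epsilon}{\epsilon}\int_{y_\epsilon}^1V_\epsilon(y)^s\,dy.
\end{equation}
\end{pro}

\begin{proof}
For $\sigma>0$, let $\eta(\epsilon,\sigma)\in I_\epsilon$ solve $V_\epsilon(\eta)=\sigma$. We first prove that
\begin{equation}\label{Log}
\int_0^1\big(1-\eta(\epsilon,\sigma)\big)\frac{d\epsilon}{\epsilon}=2a\int_0^1\log\left(1+\frac x\sigma\right)(\mu_t-\mu_\infty)(dx).
\end{equation}

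Both sides are real-analytic in $\sigma>0$. This is clear for the right-hand side. For the left-hand side, $\eta$ is real-analytic when $\epsilon>0$, by Lemma \ref{Mono}. Near $\epsilon=0$, let $\psi$ be the local inverse of $\xi_t$ with $\psi(0)=1$, and consider the equation
\begin{equation*}
-X\big(\psi(\epsilon w),w\big)=\sigma.
\end{equation*}
At $\epsilon=0$, it has a simple root in $(-R(1),0)$, which continues to an analytic root $w(\epsilon,\sigma)$. For small $\epsilon>0$, the point $\psi(\epsilon w)$ lies in $I_\epsilon$ and thus equals $\eta$. So $(1-\eta)/\epsilon$ is real-analytic on $[0,1]\times(0,\infty)$.

It is therefore enough to prove \eqref{Log} for large $\sigma$. In the disc $|y-1|\leq\epsilon/2$, the only singularity of $V_\epsilon$ is a simple pole at $1$. On the boundary circle, $|V_\epsilon|\leq M$ for some $M\geq1$ independent of $\epsilon$. Hence $|\Res_{y=1}V_\epsilon^n|\leq\epsilon M^n$. Lagrange inversion of $1/V_\epsilon$ gives
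\begin{equation*}
\eta(\epsilon,\sigma)-1=\sum_{n\geq1}\frac{1}{n\sigma^n}\Res_{y=1}V_\epsilon^n,
\end{equation*}
first for $\sigma$ near infinity, and then for all $\sigma>M$ by analyticity. By Proposition \ref{Residue},
\begin{equation*}
\Res_{y=1}V_\epsilon^n=(-1)^n\,2a\sum_{h=1}^nh\,\epsilon^h\,T_h(n,t).
\end{equation*}
Integrating term by term against $d\epsilon/\epsilon$, we find that the left-hand side of \eqref{Log} equals
\begin{equation*}
2a\sum_{n\geq1}\frac{(-1)^{n-1}}{n\sigma^n}\big(m_n(t)-m_n(\infty)\big).
\end{equation*}
This proves \eqref{Log}.

To conclude, integrate \eqref{Log} against $s\sigma^{s-1}d\sigma$ and use
\begin{equation*}
s\int_0^\infty\log\left(1+\frac x\sigma\right)\sigma^{s-1}d\sigma=\frac{\pi x^s}{\sin\pi s},\qquad s\int_0^\infty\big(1-\eta(\epsilon,\sigma)\big)\sigma^{s-1}d\sigma=\int_{y_\epsilon}^1V_\epsilon(y)^s\,dy.\qedhere
\end{equation*}
\end{proof}

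\subsection{Second step}
For $0\leq v<1$, put
\begin{equation*}
K_v(y):=\frac{D(y)-vN(y)}{4y^2}.
\end{equation*}
The quadratic $D-vN$ is positive on $(\alpha,\infty)$ and equals $-2v\alpha\delta\leq0$ at $-\alpha$. Its zeros therefore lie in $(-\infty,\alpha]$. So $K_v$ has a holomorphic logarithm on $\mathbb C\setminus(-\infty,\alpha]$ which is real at $1$ and whose imaginary part is bounded by $4\pi$. For $\Re s>0$, define near $q=0$
\begin{equation*}
G_v(q):=K_v(Y(q))^s\,Y'(q)=\sum_{h\geq1}g_h(v)q^{h-1},\qquad\text{so that}\qquad g_h(v)=\Res_{y=1}\ \chi_t^{-h}K_v^s.
\end{equation*}
For $h>\Re s$, Euler's integral for ${}_2F_1$ turns \eqref{DefT} into
\begin{equation}\label{Euler1}
T_h(s,t)=\frac{1}{2ah}\binom sh\,E_h,\qquad E_h:=\frac{1}{B(h-s,s+1)}\int_0^1v^{h-1-s}(1-v)^sg_h(v)\,dv.
\end{equation}
By the reflection formula, this also reads
\begin{equation}\label{Euler2}
T_h(s,t)=\frac{(-1)^{h-1}\sin\pi s}{2\pi ah}\int_0^1v^{h-1-s}(1-v)^sg_h(v)\,dv.
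\end{equation}
These formulas hold for every $t>0$.

Now let $t\geq t_*$. By Lemma \ref{Above}, $G_v$ is holomorphic in $\mathbb D$. The same lemma shows that $K_v^s$ is bounded on $\Omega_t$, uniformly in $v$ and locally uniformly in $s$; when $\alpha=0$, one simply has $K_v=(1-v)/4$. Integrating with respect to area,
\begin{equation*}
\pi\sum_{h\geq1}\frac{|g_h(v)|^2}{h}=\int_{\mathbb D}|G_v|^2=\int_{\Omega_t}|K_v^s|^2\leq C.
\end{equation*}
Thus $g_h(v)=O(\sqrt h)$ uniformly in $v$, and \eqref{Euler2} gives $T_h(s,t)=O(h^{-3/2-\Re s})$, locally uniformly in $s$.

Let $0<s<1$. By Lemmas \ref{Above} and \ref{Mono}, $I_\epsilon=Y((-\epsilon,0))$. At the point $y=Y(-\epsilon v)$ we have $\xi_t(y)/\epsilon=-vR(y)$, whence
\begin{equation}\label{Subst}
V_\epsilon(y)=\frac{1-v}{v}K_v(y).
\end{equation}
So \eqref{IntForm} becomes
\begin{equation*}
m_s(t)-m_s(\infty)=\frac{\sin\pi s}{2\pi a}\int_0^1\!\!\int_0^1\left(\frac{1-v}{v}\right)^sG_v(-\epsilon v)\,d\epsilon\,dv.
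\end{equation*}
The bound on $g_h$ allows us to integrate the Taylor series of $G_v$ term by term. By \eqref{Euler2}, the result is \eqref{Series}. Both sides of \eqref{Series} are holomorphic in $\Re s>0$, so it holds in this whole half-plane.

Finally, \eqref{Series} is the relaxation expansion of $x^s$. It is valid for large $t$, since $t_*<\infty$. On the circle $|y-1|=1/t$, one has $|\chi_t|^{-1}\leq Cte^{-t}$ and $K_v^s$ is bounded. Hence
\begin{equation}\label{Tail}
|T_h(s,t)|\leq C(Cte^{-t})^h,\qquad h\geq\Re s+1,
\end{equation}
for large $t$, locally uniformly in $s$. This implies \eqref{Relax}.

\subsection{Third step}
Let $0<t<t_*$.

Assume first that $\lambda=1$. Then $Y$ maps $\mathbb D$ conformally onto $\Omega_t$, which contains $\alpha$. The function $1-\alpha^2/Y^2$ is holomorphic in $\mathbb D$. Its only zero is simple and is located at
\begin{equation*}
\xi_t(\alpha)=-e^{-\alpha(t_*-t)}=-r_t.
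\end{equation*}
Since $s$ is not an integer and $Y'$ does not vanish, the Taylor series of $(1-\alpha^2/Y^2)^sY'$ has radius exactly $r_t$. Its coefficient of $q^{h-1}$ is the residue in \eqref{Catalan}. Moreover, $|\binom{2s}{s-h}|\sim Ch^{-2\Re s-1}$ with $C>0$. This proves the claim.

Assume now that $\lambda<1$. Then $K_1=\delta/(2y)$ does not vanish either. So $K_v^s$ is holomorphic and zero-free on $\mathbb C\setminus(-\infty,\alpha]$, and it depends continuously on $v\in[0,1]$. By Lemma \ref{Below}, $G_v$ is holomorphic in the slit disc. After decreasing $r'$ if necessary, it satisfies there
\begin{equation*}
G_v(q)=A_1(v)(1-q/q_c)^{-1/2}+A_2(v)(1-q/\overline{q_c})^{-1/2}+O(1)
\end{equation*}
uniformly in $v$, where $A_1$ and $A_2$ are continuous and non-vanishing on $[0,1]$.

We use the transfer theorem of singularity analysis \cite[Theorems VI.3 and VI.5]{FS} in the following form. If a function is holomorphic and bounded by $1$ in such a slit disc, then its $h$-th Taylor coefficient is $O(r_t^{-h}/h)$, with a constant depending only on the domain. Hence, uniformly in $v$,
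\begin{equation*}
g_h(v)=\frac{A_1(v)q_c^{1-h}+A_2(v)\overline{q_c}^{\,1-h}}{\sqrt{\pi h}}+O\left(\frac{r_t^{-h}}{h}\right).
\end{equation*}
The complex Beta weight in \eqref{Euler1} has mass one and bounded total variation, and it concentrates at $v=1$ as $h\to\infty$. Therefore
\begin{equation*}
\sqrt{\pi h}\,E_h=A_1(1)q_c^{1-h}+A_2(1)\overline{q_c}^{\,1-h}+o(r_t^{-h}).
\end{equation*}
Since $q_c\neq\overline{q_c}$, the Ces\`aro means of $\pi h\,r_t^{2h-2}|E_h|^2$ tend to $|A_1(1)|^2+|A_2(1)|^2>0$. Thus
\begin{equation}\label{Growth}
\limsup_{h\to\infty}|E_h|^{1/h}=1/r_t\qquad\text{for every $s$ with }\Re s>0.
\end{equation}
If $s$ is not an integer, then $|\binom sh|\sim Ch^{-\Re s-1}$ with $C>0$, and Theorem \ref{Main} follows. \qed

\section{The entanglement entropy: proof of Theorem \ref{Entropy}}
\subsection{The moments of $1-x$}
Unlike the singularity at $x=0$, the one at $x=1$ creates no threshold. Set
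\begin{equation*}
\hat N(y):=(y-\alpha)(y-\beta),\qquad\hat D(y):=(y+\alpha)(y+\beta),\qquad\hat\xi_t:=-\frac{y-\beta}{y+\beta}\,\xi_t.
\end{equation*}
Define $\hat R,\hat\chi_t,\hat X,\hat T_h,\hat V_\epsilon,\hat K_v$ from these three functions by the same formulas as before. In particular, $\hat\chi_t=-\xi_t\,(y+\alpha)/(y-\alpha)$.

\begin{pro}\label{Hat}
For every $t>0$ and $\Re s>0$,
\begin{equation*}
\int_0^1(1-x)^s(\mu_t-\mu_\infty)(dx)=\sum_{h\geq1}\hat T_h(s,t).
\end{equation*}
The terms are $O(h^{-3/2-\Re s})$, and they satisfy \eqref{Tail} for large $t$, both locally uniformly in $s$.
\end{pro}

\begin{proof}
The first two steps of Section 4 use three facts: the residue formula \eqref{ResForm}, Lemma \ref{Mono}, and Lemma \ref{Above} together with the location of the zeros of $K_v$. We check their counterparts.

First,
\begin{equation*}
1-X(y,w)=-\frac{\big(y+\beta-(y-\beta)w\big)\big(y-\alpha-(y+\alpha)w\big)}{4y^2w}=\hat X\left(y,-\frac{y-\beta}{y+\beta}\,w\right).
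\end{equation*}
By linearity, \eqref{ResForm} therefore holds with hats for the moments of $1-x$.

Second, $|\hat\chi_t|$ increases from $0$ to $\infty$ on $(1,\infty)$, since its logarithmic derivative is $t+2/(y^2-1)-2\alpha/(y^2-\alpha^2)\geq t$. Hence $\{y>1:|\hat\chi_t(y)|<\epsilon\}$ is an interval $(1,y_\epsilon)$. Writing $\xi_t(y)/\epsilon=e^{-2\phi(y)}$, we have on this interval
\begin{equation*}
\hat V_\epsilon=\left(\sinh\phi-\frac\alpha y\cosh\phi\right)\left(\sinh\phi+\frac\beta y\cosh\phi\right),\qquad\frac\alpha y<\tanh\phi\leq\frac1y,\qquad\phi'\leq-\frac1{y^2-1}.
\end{equation*}
Both factors are positive and blow up at $1$, and the first vanishes at $y_\epsilon$. For $|c|<1$,
\begin{equation*}
\left(\sinh\phi-\frac cy\cosh\phi\right)'=\cosh\phi\left[\phi'\left(1-\frac cy\tanh\phi\right)+\frac c{y^2}\right]\leq\frac{c-1}{y^2}\cosh\phi<0.
\end{equation*}
So $\hat V_\epsilon$ is a diffeomorphism from $(1,y_\epsilon)$ onto $(0,\infty)$. The proof of Proposition \ref{Integral} now applies, with $\int_{y_\epsilon}^1$ read as an oriented integral.

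Third, $\hat\chi_t$ has modulus one on the imaginary axis and a single zero in $\mathbb H$. Its local inverse thus maps $\mathbb D$ conformally onto a bounded subdomain of $\mathbb H$, and sends $(-\epsilon,0)$ onto $(1,y_\epsilon)$. The inequality \eqref{HalfDisc} also holds for $\hat\chi_t$, so this subdomain lies in $\{|y|^2>\alpha\}$. In particular it avoids $(-\infty,\alpha]$, and it stays away from $0$ if $\alpha>0$. The zeros of $\hat K_v$ lie in $(-\infty,\alpha]$, because $\hat K_v$ is $K_v$ with $\beta$ replaced by $-\beta$. The second step of Section 4 therefore applies for every $t>0$.
\end{proof}

\subsection{End of the proof}
Set $S_h(t):=-\partial_s(T_h+\hat T_h)(1,t)$. All the upper bounds above are locally uniform in $s$, so we may differentiate the series at $s=1$. This gives the relaxation expansion of $S$ and its validity for $t\geq t_*$. It also shows that $\sum_h\partial_s\hat T_h(1,t)$ converges absolutely to $\int(1-x)\log(1-x)\,d(\mu_t-\mu_\infty)$ for every $t>0$. It remains to study $\partial_sT_h(1,t)$ for $0<t<t_*$.

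If $h\geq2$, then $\binom sh$ vanishes at $s=1$ with derivative $(-1)^h/[h(h-1)]$. The case $\lambda<1$ now follows from \eqref{Euler1} and \eqref{Growth}.

Let $\lambda=1$. At $s=1$ we have
\begin{equation*}
G_v=\frac{1-v}{4}\left(Y+\frac{\alpha^2}{Y}\right)',\qquad\partial_sT_h(1,t)=\frac{(-1)^h}{2ah}\int_0^1v^{h-2}(1-v)g_h(v)\,dv\quad(h\geq2).
\end{equation*}
The function $Y+\alpha^2/Y$ has a positive real part in $\mathbb D$, so its Taylor coefficients are bounded. Hence $|g_h(v)|\leq Ch(1-v)$ and $\partial_sT_h(1,t)=O(h^{-3})$. The series converges absolutely, and Abel's theorem gives
\begin{equation}\label{Wrong}
\sum_{h\geq2}\partial_sT_h(1,t)=-\frac1{2a}\lim_{\rho\uparrow1}\int_0^\rho d\epsilon\int_0^1\frac{1-v}{v}\big[G_v(-\epsilon v)-G_v(0)\big]dv.
\end{equation}

On the other hand, $Y(-r_t)=\alpha$, so that $I_\epsilon=Y((-\min(\epsilon,r_t),0))$. For $0<s<1$, formulas \eqref{IntForm}, \eqref{Euler2} and \eqref{Subst} yield
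\begin{equation*}
m_s(t)-m_s(\infty)-T_1(s,t)=\frac{\sin\pi s}{2\pi a}\int_0^1\!\!\int_0^1\left(\frac{1-v}{v}\right)^s\big[G_v(-\epsilon v){\bf 1}_{\{\epsilon v<r_t\}}-G_v(0)\big]d\epsilon\,dv.
\end{equation*}
The left-hand side vanishes at $s=1$, and the bracket is $O(v)$ uniformly for $s\in[1/2,1]$. Divide by $s-1$, let $s\uparrow1$ and compare with \eqref{Wrong}. We obtain
\begin{equation*}
\sum_{h\geq1}\partial_sT_h(1,t)-\int_0^1x\log x\,(\mu_t-\mu_\infty)(dx)=-\frac1{2a}\iint_{\substack{0<\epsilon,v<1\\ \epsilon v>r_t}}\frac{1-v}{v}\,G_v(-\epsilon v)\,d\epsilon\,dv,
\end{equation*}
where $G_v$ is taken at $s=1$. On $(-1,-r_t)$ we have $0<Y<\alpha$ and $Y'>0$, so $G_v<0$ there. The right-hand side is therefore positive, that is, $S(\infty)+\sum_hS_h(t)<S(t)$. \qed

\section{The Cauchy transform: proof of Theorem \ref{Cauchy}}
We have $N(1)=4a(1-\theta)$ and $D(1)=4\theta(1-a)$. Put $\varrho:=\sqrt{R(1)}$. The map $X(1,\cdot)$ sends the circle $|w|=\varrho$ onto $[x_-,x_+]$, and it sends the punctured disc $0<|w|<\varrho$ conformally onto $\mathbb C\setminus[x_-,x_+]$. Its critical points $\pm\varrho$ are non-degenerate, with critical values $x_\pm$.

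Let $\psi$ again be the local inverse of $\xi_t$ with $\psi(0)=1$, so that $\psi'(0)=2e^{-t}$. Summing \eqref{ResForm} over $n$ gives
\begin{equation}\label{Gh}
2ah\,\mathcal G_h(z,t)=[q^{h-1}]\ \frac1{2i\pi}\oint_{|w|=\varrho}\frac{\psi'(q)\,w^{h-1}}{z-X(\psi(q),w)}\,dw.
\end{equation}
The right-hand side is holomorphic in $z\notin[x_-,x_+]$, which gives the extension. Set $F(w,\epsilon):=X(\psi(\epsilon w),w)$. For such $z$ and small complex $\epsilon$,
\begin{equation*}
\Gamma_z(\epsilon):=2a\sum_{h\geq1}h\,\mathcal G_h(z,t)\epsilon^{h-1}=\frac1{2i\pi}\oint_{|w|=\varrho}\frac{\psi'(\epsilon w)}{z-F(w,\epsilon)}\,dw=-\frac{\psi'(\epsilon w_\epsilon)}{\partial_wF(w_\epsilon,\epsilon)},
\end{equation*}
where $w_\epsilon$ is the only solution of $F(w,\epsilon)=z$ in $|w|<\varrho$.

Let $x_0=x_\pm$. By the holomorphic Morse lemma with a parameter, there are coordinates $(\zeta,\epsilon)$ centred at $(\pm\varrho,0)$ in which
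\begin{equation*}
F=\kappa(\epsilon)+\zeta^2,\qquad\kappa(0)=x_0,\qquad\kappa'(0)=\pm2e^{-t}\varrho\,\partial_yX(1,\pm\varrho).
\end{equation*}
Here $\partial_yX(1,\pm\varrho)$ is the derivative at $y=1$ of the corresponding critical value of $X(y,\cdot)$. These critical values are the roots $x$ of
\begin{equation*}
y^2x(1-x)=\alpha\beta x+\delta^2/4.
\end{equation*}
Differentiating this equation, and using $x_++x_-=1-\alpha\beta$ and $x_+-x_-=\varrho D(1)$, we find
\begin{equation*}
\partial_yX(1,\pm\varrho)=\pm\frac{2x_0(1-x_0)}{\varrho D(1)},\qquad\kappa'(0)=\frac{x_0(1-x_0)}{\theta(1-a)}\,e^{-t}.
\end{equation*}

Assume $0<x_0<1$, so that $\kappa'(0)\neq0$, and let $z\notin[x_-,x_+]$ be close to $x_0$. The equation $\kappa(\epsilon)=z$ has a unique small solution $\epsilon_z$, and $\epsilon_z\sim(z-x_0)/\kappa'(0)$. The root $w_0$ is close to $\pm\varrho$, and $\partial_wF=2\zeta\,\partial_w\zeta$. Hence
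\begin{equation*}
\Gamma_z(\epsilon)=\frac{W(\zeta,\epsilon)}{\zeta},\qquad\zeta=\sqrt{z-\kappa(\epsilon)},
\end{equation*}
for a suitable branch of the square root, where $W$ is holomorphic and zero-free in a neighbourhood of the origin independent of $z$. So $\Gamma_z$ is holomorphic in $|\epsilon|<|\epsilon_z|$ and unbounded near $\epsilon_z$. Its radius of convergence is $|\epsilon_z|$, which proves the asymptotic formula.

Finally, $x_-=0$ only if $\lambda=1$, and $x_+=1$ only if $a+\theta=1$. Unless $(\lambda,\theta)=(1,1/2)$, one endpoint thus lies in $(0,1)$, and the series diverges at all non-real points close to it. If $(\lambda,\theta)=(1,1/2)$, then $X$ does not depend on $y$. By \eqref{Gh}, $\mathcal G_h(z,t)$ is then the product of $[q^h]\psi$ and the $h$-th Fourier coefficient of $1/(z-X)$ on the unit circle. The first factor is bounded because $\psi$ maps $\mathbb D$ into $\mathbb H$, and the second decays geometrically for $z\notin[0,1]$. So the series converges. \qed

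\begin{thebibliography}{99}
\bibitem{BPS} D. Bernard, L. Piroli, S. Scopa. Domain-wall melting in all-to-all QSSEP from random-matrix theory. arXiv:2604.28151.
\bibitem{Bia} P. Biane. Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.} 144 (1997), 232--286.
\bibitem{Dem} N. Demni. Free Jacobi process. \emph{J. Theoret. Probab.} 21 (2008), 118--143.
\bibitem{Dem2} N. Demni. Free Jacobi process associated with one projection: local inverse of the flow. arXiv:1502.00013.
\bibitem{DH1} N. Demni, T. Hamdi. Inverse of the flow and moments of the free Jacobi process associated with a single projection. arXiv:1611.00233.
\bibitem{DH3} N. Demni, T. Hamdi. Summing free unitary Brownian motions with applications to quantum information. arXiv:2210.00208.
\bibitem{DH} N. Demni, T. Hamdi. Moments of the free Jacobi process: a matrix approach. arXiv:2404.11708.
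\bibitem{DH2} N. Demni, T. Hamdi. Spectral distribution of the free Jacobi process with equal rank projections. arXiv:2501.07552.
\bibitem{DHH} N. Demni, T. Hamdi, T. Hmidi. On the spectral distribution of the free Jacobi process. arXiv:1204.6227.
\bibitem{FS} P. Flajolet, R. Sedgewick. \emph{Analytic Combinatorics}. Cambridge University Press, 2009.
\bibitem{Ham} T. Hamdi. Spectral distribution of the free Jacobi process, revisited. arXiv:1711.07382.
\end{thebibliography}

\end{document}
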